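\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\title{The moments of a stream from the gap between lead and lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Ni says that the $p^{th}$ moment of the increments of a stream
is a linear functional of level $p$ of its lead-lag signature. We give the
functional in closed form and verify it by one change of variable. The same
computation yields every mixed moment of a multi-dimensional stream.
\end{abstract}

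\section{Introduction}
This note gives a direct proof of the $p$-moment theorem of Ni
\cite[Theorem 4.1]{Ni}. It makes three points:
\begin{enumerate}
\item During the $n^{th}$ step of a lead-lag path, the gap $D$ between lead
and lag goes from $0$ to the increment $x_{n}$ and back to $0$. Integrating
$pD^{p-1}$ against either coordinate therefore gives $\sum_{n}x_{n}^{p}$;
\item This integral is a $p$-fold iterated integral of the path, which proves
the theorem and identifies the functionals;
\item The argument also covers mixed moments of any order in any dimension.
\end{enumerate}
Ni's theorem, with explicit functionals, is Theorem \ref{pmoment} below. The
proof in \cite{Ni}, which is the only earlier one we know for general $p$,
builds the functionals by induction from $p-2$ to $p$. It rests on four
auxiliary results (Lemmas 4.2--4.5 there), Chen's identity and the shuffle
product. The proof here uses only the definition of the signature and
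one-variable calculus.

The case $p=2$ is the identity between lead-lag area and quadratic variation
(\cite[Section 2.5]{GLKF}; see also \cite{CK}), and our computation can be
viewed as a weighted version of it. The idea of writing a sum as an exact
integral, because one component of the path rests while the other moves, is
used for Riemann sums in \cite[Section 2]{FHL}. It is also classical that
integrals of polynomial one-forms are linear in the signature. What we add is
the choice of a power of the gap as the integrand.

\section{Notation and Preliminaries}
Let $E=\mathbb{R}^{m}$, and let $e_{1}^{*},\dots,e_{m}^{*}\in E^{*}$ be its
coordinate forms. All paths below are continuous and piecewise linear, so
$dZ_{t}$ means $Z'_{t}\,dt$ and all integrals are ordinary Riemann integrals.
For background on signatures we refer to \cite{LCL}.

\begin{definition}[Signature of a path]
The signature of $Z:[0,T]\to E$ is the sequence $S(Z)$ whose level $0$ is $1$
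and whose level $p\geq 1$ is
\[
\int_{0<t_{1}<\dots<t_{p}<T}dZ_{t_{1}}\otimes\dots\otimes dZ_{t_{p}}
\in E^{\otimes p}.
\]
\end{definition}
For $f_{1},\dots,f_{p}\in E^{*}$, the linear functional
$f_{1}\otimes\dots\otimes f_{p}$ acts on level $p$, so that
\begin{equation}\label{action}
(f_{1}\otimes\dots\otimes f_{p})(S(Z))
=\int_{0<t_{1}<\dots<t_{p}<T}df_{1}(Z_{t_{1}})\cdots df_{p}(Z_{t_{p}}).
\end{equation}

\begin{definition}
For a word $I=(i_{1},\dots,i_{p})$ put
$\pi^{I}=e_{i_{1}}^{*}\otimes\dots\otimes e_{i_{p}}^{*}$. As in \cite{Ni},
we write $\mathcal{K}_{j}^{(p)}$ for the linear span of those $\pi^{I}$ for
which $I$ has length $p$ and last letter $j$.
\end{definition}

\section{A discrete stream and its lead-lag transformation}
A stream is a finite sequence $\{X_{n}\}_{n=0}^{N}$ in $\mathbb{R}^{d}$. Its
increments are $x_{n}=X_{n}-X_{n-1}$, for $n=1,\dots,N$. Two streams are
concatenated by listing the increments of the second after those of the first.

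\begin{definition}[Lead-Lag Transformation]
The lead-lag transformation of the stream is the path
$\mathbb{X}:[0,2N]\to\mathbb{R}^{2d}$ given, for $n=1,\dots,N$ and
$s\in[0,1]$, by
\begin{equation}\label{leadlag}
\mathbb{X}_{2n-2+s}=(X_{n-1}+sx_{n},\;X_{n-1}),\qquad
\mathbb{X}_{2n-1+s}=(X_{n},\;X_{n-1}+sx_{n}).
\end{equation}
Its first $d$ coordinates form the lead and its last $d$ coordinates form the
lag. The gap is the path $D$ with coordinates
$D^{(i)}=\mathbb{X}^{(i)}-\mathbb{X}^{(i+d)}$, for $i=1,\dots,d$.
\end{definition}
Here $\mathbb{X}$ is the path of \cite[Definition 3.1]{Ni}. Note that
$D_{0}=0$.

\section{One Dimensional Stream Case}
We first recall a standard fact, which holds for any path. When $p=1$, the
factor $f^{\otimes(p-1)}$ is omitted.

\begin{lemma}\label{power}
Let $Z:[0,T]\to E$ be a path, and let $f,g\in E^{*}$ with $f(Z_{0})=0$. For
every integer $p\geq 1$,
\[
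p!\,\big(f^{\otimes(p-1)}\otimes g\big)(S(Z))
=\int_{0}^{T}p\,f(Z_{t})^{p-1}\,dg(Z_{t}).
\]
\end{lemma}
\begin{proof}
Put $Y=f(Z)$. Since $Y_{0}=0$, we have
$\int_{0}^{t}\frac{Y_{s}^{k-1}}{(k-1)!}\,dY_{s}=\frac{Y_{t}^{k}}{k!}$ for all
$k\geq1$. Integrating out $t_{1},\dots,t_{p-1}$ in turn in (\ref{action})
therefore leaves $\int_{0}^{T}\frac{Y_{t}^{p-1}}{(p-1)!}\,dg(Z_{t})$.
\end{proof}

\begin{theorem}[$p$-moment]\label{pmoment}
For an integer $p\geq1$ and $j\in\{1,2\}$, let
\[
L_{p}^{(j)}=p!\,(e_{1}^{*}-e_{2}^{*})^{\otimes(p-1)}\otimes e_{j}^{*}.
\]
Then $L_{p}^{(j)}\in\mathcal{K}_{j}^{(p)}$, and every one dimensional stream,
of any length $N$, satisfies
\begin{equation}\label{main}
L_{p}^{(1)}(S(\mathbb{X}))=L_{p}^{(2)}(S(\mathbb{X}))=\sum_{n=1}^{N}x_{n}^{p}.
\end{equation}
In particular, both functionals are additive under concatenation of streams.
\end{theorem}
\begin{proof}
Expanding the tensor product gives only words of length $p$ that end in $j$,
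so $L_{p}^{(j)}\in\mathcal{K}_{j}^{(p)}$. As
$(e_{1}^{*}-e_{2}^{*})(\mathbb{X}_{t})=D_{t}$ and $D_{0}=0$, Lemma \ref{power}
gives
\[
L_{p}^{(j)}(S(\mathbb{X}))=\int_{0}^{2N}p\,D_{t}^{p-1}\,d\mathbb{X}_{t}^{(j)}.
\]
By (\ref{leadlag}), the lead moves only on the intervals $[2n-2,2n-1]$, where
$d\mathbb{X}^{(1)}=dD$ and $D$ runs from $0$ to $x_{n}$. The lag moves only on
the intervals $[2n-1,2n]$, where $d\mathbb{X}^{(2)}=-dD$ and $D$ runs from
$x_{n}$ to $0$. For either $j$, the substitution $u=D_{t}$ thus turns the
integral into
\[
\sum_{n=1}^{N}\int_{0}^{x_{n}}p\,u^{p-1}\,du=\sum_{n=1}^{N}x_{n}^{p}.
\]
This is (\ref{main}), and its right-hand side is additive under concatenation.
\end{proof}

\begin{remark}
In coordinates,
$L_{p}^{(j)}=p!\sum_{J\in\{1,2\}^{p-1}}(-1)^{r(J)}\pi^{(J,j)}$, where $r(J)$
counts the letters $2$ in $J$. No linear functional of the levels below $p$
satisfies (\ref{main}): on a stream with a single increment $x$, its value is
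a polynomial in $x$ of degree less than $p$.
\end{remark}

\section{Multi-Dimensional Stream Case}
For $d$-dimensional streams, \cite[Lemmas 5.1 and 5.2]{Ni} treat the mixed
moments of order two, and those of order three with distinct indices. The gap
handles all orders at once. Write $\delta_{i}=e_{i}^{*}-e_{i+d}^{*}$, so that
$\delta_{i}(\mathbb{X}_{t})=D_{t}^{(i)}$.

\begin{theorem}[Mixed moments]\label{mixed}
Let $p\geq1$, let $i_{1},\dots,i_{p}\in\{1,\dots,d\}$ with repetitions allowed,
and let $j\in\{i_{p},i_{p}+d\}$. Every $d$-dimensional stream satisfies
\[
\sum_{n=1}^{N}x_{n}^{(i_{1})}\cdots x_{n}^{(i_{p})}
=p\sum_{\sigma}\big(\delta_{i_{\sigma(1)}}\otimes\dots\otimes
\delta_{i_{\sigma(p-1)}}\otimes e_{j}^{*}\big)(S(\mathbb{X})),
\]
where $\sigma$ ranges over the permutations of $\{1,\dots,p-1\}$.
\end{theorem}
\begin{proof}
Since $D_{0}=0$, the product $D_{t}^{(i_{1})}\cdots D_{t}^{(i_{p-1})}$ is the
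integral of $dD_{t_{1}}^{(i_{1})}\cdots dD_{t_{p-1}}^{(i_{p-1})}$ over the cube
$[0,t]^{p-1}$. Up to a null set, this cube is the disjoint union of the
simplices $t_{\sigma(1)}<\dots<t_{\sigma(p-1)}$. By (\ref{action}), the
right-hand side of the claimed identity is therefore
\[
\int_{0}^{2N}p\,D_{t}^{(i_{1})}\cdots D_{t}^{(i_{p-1})}\,d\mathbb{X}_{t}^{(j)}.
\]
By (\ref{leadlag}), $\mathbb{X}^{(j)}$ is constant on one half of $[2n-2,2n]$.
On the other half $d\mathbb{X}^{(j)}=x_{n}^{(i_{p})}ds$, while $D=sx_{n}$ if
$j=i_{p}$, and $D=(1-s)x_{n}$ if $j=i_{p}+d$. As
$\int_{0}^{1}ps^{p-1}ds=\int_{0}^{1}p(1-s)^{p-1}ds=1$, the interval
$[2n-2,2n]$ contributes $x_{n}^{(i_{1})}\cdots x_{n}^{(i_{p})}$.
\end{proof}

\section{Examples}
\subsection{Toy Example 1: The third moment by hand}
\begin{example}
Take $d=1$, $p=3$ and a stream with two increments $a$ and $b$.
\end{example}
The lead-lag path consists of the four moves $(a,0)$, $(0,a)$, $(b,0)$,
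$(0,b)$. On its signature,
\[
\pi^{(1,1,1)}=\frac{(a+b)^{3}}{6},\qquad \pi^{(1,2,1)}=a^{2}b,\qquad
\pi^{(2,1,1)}=\frac{ab^{2}}{2},\qquad \pi^{(2,2,1)}=\frac{a^{2}b}{2}.
\]
Hence
$L_{3}^{(1)}=6\big(\pi^{(1,1,1)}-\pi^{(1,2,1)}-\pi^{(2,1,1)}+\pi^{(2,2,1)}\big)$
takes the value
\[
(a+b)^{3}-6a^{2}b-3ab^{2}+3a^{2}b=a^{3}+b^{3}.
\]

\subsection{Toy Example 2: Separating two random walks}
The following two walks are classified numerically, from signatures of degree
three, in \cite[Section 6.2]{Ni}.
\begin{example}
Consider two walks in $\mathbb{R}^{3}$, each with $N$ independent steps. In the
first, the three coordinates of a step are independent uniform signs. In the
second, the first two coordinates are independent uniform signs and the third
is their product.
\end{example}
By Theorem \ref{mixed}, the functional
$F=3(\delta_{1}\otimes\delta_{2}+\delta_{2}\otimes\delta_{1})\otimes e_{3}^{*}$
satisfies
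\[
F(S(\mathbb{X}))=\sum_{n=1}^{N}x_{n}^{(1)}x_{n}^{(2)}x_{n}^{(3)}.
\]
For the first walk this is a sum of $N$ independent uniform signs, and for the
second it always equals $N$. Choose the second walk exactly when
$F(S(\mathbb{X}))>N-1$. This linear rule never misclassifies the second walk,
and it misclassifies the first with probability $2^{-N}$.

\begin{thebibliography}{9}
\bibitem{CK} I.~Chevyrev and A.~Kormilitzin.
A primer on the signature method in machine learning.
arXiv:1603.03788, 2016.

\bibitem{FHL} G.~Flint, B.~Hambly and T.~Lyons.
Discretely sampled signals and the rough Hoff process.
arXiv:1310.4054, 2013.

\bibitem{GLKF} L.~G.~Gyurk\'o, T.~Lyons, M.~Kontkowski and J.~Field.
Extracting information from the signature of a financial data stream.
arXiv:1307.7244, 2013.

\bibitem{LCL} T.~Lyons, M.~Caruana and T.~L\'evy.
\emph{Differential Equations Driven by Rough Paths}.
Lecture Notes in Mathematics 1908, Springer, 2007.

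\bibitem{Ni} H.~Ni.
A multi-dimensional stream and its signature representation.
arXiv:1509.03346, 2015.
\end{thebibliography}
\end{document}
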